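# On local eigenvalue statistics and eigenvectors of a high-dimensional Kendall's rank correlation matrix with dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Wang found the limiting spectral distribution of Kendall's rank correlation matrix for populations with dependent components. We describe the bulk of this spectrum at the level of individual eigenvalues and eigenvectors. Their law holds down to the optimal scale $n^{-1+\varepsilon}$, all bulk eigenvectors satisfy quantum unique ergodicity, and the eigenvalues near any bulk point converge to the sine process of the Gaussian orthogonal ensemble. As an application, we obtain a data-driven optimal shrinkage of each bulk eigenvalue. No moments are required, and the assumptions cover Gaussian copulas with general correlation as well as non-Gaussian copulas. The three theorems also hold for Spearman's matrix.

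*MSC2020:* Primary 60B20, 62H12; secondary 62G35.

*Keywords:* Bulk universality, Kendall's rank correlation matrix, local law, nonlinear shrinkage, quantum unique ergodicity.

## 1. Introduction

The limiting spectral distribution (LSD) of a large correlation matrix describes its eigenvalues only in aggregate. Several procedures in multivariate analysis need finer information. Eigenvalue shrinkage depends on the position of each sample eigenvector relative to the population matrix. A common diagnostic for noise compares the eigenvalue spacings with those of the Gaussian orthogonal ensemble (GOE); see Plerou et al. (1999).

These questions have been studied extensively for the sample covariance matrix. Pillai and Yin (2014) proved a local law and universality for independent entries. Local laws for dependent components are due to Knowles and Yin (2017), Fan et al. (2026) and Ma and Misiakiewicz (2026). Ledoit and Péché (2011) computed averaged eigenvector overlaps, and Lin and Pan (2024) treated individual eigenvectors.

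Rank correlations are the usual substitute when the data have heavy tails. For independent components, Bandeira, Lodhia and Rigollet (2017) obtained the LSD of Kendall's matrix. In the same setting, Li, Wang and Li (2021) proved a central limit theorem, and Bao (2019) proved a local law and the Tracy–Widom limit. Under dependence, Li, Wang and Wang (2021) discovered a new LSD, governed by two population matrices that need not commute. The LSD of Spearman's matrix under dependence was studied by Wu and Wang (2022) and Bouchaud et al. (2026).

As for eigenvectors, Espana, Le Coz and Smerlak (2024) report that those of Kendall's matrix perform well in portfolio selection. Karamikabir and Arashi (2026) study shrinkage for a different rank statistic, the normal-scores matrix. To our knowledge, the bulk eigenvalue statistics of Kendall's matrix have not been determined, even for independent components.

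**Table 1.** Global and local results in the bulk.

| | Sample covariance | Kendall's $\tau$, dependent case | Spearman's $\rho$, dependent case |
|---|---|---|---|
| LSD | Marčenko and Pastur (1967) | Li, Wang and Wang (2021) | Wu and Wang (2022) |
| Local law | Knowles and Yin (2017) | Theorem 3.2 | Theorem 3.2 |
| Individual eigenvectors | Lin and Pan (2024) | Theorem 3.3 | Theorem 3.3 |
| Bulk universality | Pillai and Yin (2014) | Theorem 3.5 | Theorem 3.5 |

This paper supplies the local entries of Table 1 for both rank matrices. Two obstacles arise. First, the array of ranks has neither independent rows nor independent columns. Second, the LSD is derived by replacing Kendall's matrix with a shifted sample covariance matrix, and this replacement is too coarse for local questions. Already for independent components, the discarded terms have norm at least of order $n^{-1/2}$, which is $\sqrt n$ times the eigenvalue spacing. They also depend on the same data as the leading term.

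We therefore work with Kendall's matrix itself. One observation changes it by a rank-one matrix plus a high-rank matrix whose norm is comparable to the spacing. This is enough to prove the local law and the equidistribution of eigenvectors. Equidistribution then has two consequences on the few eigenvectors near a given point: the high-rank part does not fluctuate, and the projections of a new observation are nearly Gaussian. These facts lead to the microscopic loop equations of the GOE, and a recent theorem of Bourgade and Huang (2026) identifies the limit.

Several ingredients come from elsewhere. Equidistribution is proved through products of two resolvents, as in Cipolloni, Erdős and Schröder (2021). Its use as a step towards universality appears, for band matrices, in Xu et al. (2024). We also use the Stein kernels of Courtade, Fathi and Pananjady (2019).

Section 2 sets up the decompositions, Section 3 states the main results, and Section 4 treats Gaussian and other populations. All proofs are in the Appendix.

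## 2. Background on rank correlation matrices

### 2.1. Hoeffding decomposition

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be i.i.d. with continuous marginal distribution functions $F_1,\dots,F_p$. Put $A_{ij}=\operatorname{sign}(\mathbf x_i-\mathbf x_j)$ and $r_i=(n-1)^{-1}\sum_jA_{ij}$. Kendall's and Spearman's matrices are

$$K_n=\frac{2}{n(n-1)}\sum_{i<j}A_{ij}A_{ij}^T,\qquad R_n=\frac{3(n-1)}{n(n+1)}\sum_i r_ir_i^T .$$

The vector $A_i=\mathbb E(A_{ij}\mid \mathbf x_i)=(2F_k(x_{ik})-1)_{k\le p}$ has coordinates uniform on $[-1,1]$, and $A_{ij}=\operatorname{sign}(A_i-A_j)$ almost surely. As in Li, Wang and Wang (2021), write for $i\ne j$

$$A_{ij}=A_i-A_j+\epsilon_{ij},\qquad \Sigma_2=\operatorname{cov}(A_i),\qquad \Sigma_3=\operatorname{cov}(\epsilon_{ij}).$$

Then $\Sigma_1=\mathbb EK_n=2\Sigma_2+\Sigma_3$. The vector $\epsilon_{ij}$ has entries in $[-1,1]$ and is centered given either observation.

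Let $\Delta_{ijk}=A_{ij}+A_{jk}+A_{ki}=\epsilon_{ij}+\epsilon_{jk}+\epsilon_{ki}$. Expanding $\sum\Delta_{ijk}\Delta_{ijk}^T$ and using $A_{ji}=-A_{ij}$ gives

$$K_n=\frac{2(n-1)}{n^2}\sum_ir_ir_i^T+\mathcal C_n,\qquad \mathcal C_n=\frac{2}{n^2(n-1)}\sum_{i<j<k}\Delta_{ijk}\Delta_{ijk}^T. \tag{2.1}$$

Entry by entry, this identity is classical; it underlies the inequality of Daniels (1950).

### 2.2. Assumptions

Throughout, the following hold with a constant $C_0$.

- **(A)** For all smooth $\phi$, $\operatorname{var}\phi(A_1)\le C_0\,\mathbb E\|\nabla\phi(A_1)\|^2$.
- **(B)** For all bounded measurable $f_k$, $\operatorname{var}\sum_kf_k(x_{1k})\le C_0\sum_k\operatorname{var}f_k(x_{1k})$. Moreover, $\Sigma_2\succeq C_0^{-1}I$.
- **(C)** $C_0^{-1}\le p/n\le C_0$.

Conditions (A) and (B) concern only the copula. They strengthen the variance and norm conditions used for the LSD. By (B), a coordinatewise function of one observation has a covariance matrix of norm at most $C_0$ times its largest coordinate variance. In particular, $\|\Sigma_2\|,\|\Sigma_3\|\le C_0$.

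### 2.3. Preliminary results

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\langle B\rangle=n^{-1}\operatorname{tr}B$. The letters $c,C$ denote positive constants. The notation $X\prec Y$, or $X=O_\prec(Y)$, means that $\mathbb P(|X|>n^\varepsilon Y)\le n^{-d}$ for all fixed $\varepsilon,d>0$ and all large $n$. Such bounds are uniform in indices, spectral parameters and deterministic matrices of bounded norm.

We treat both matrices at once with the following notation.

| $M$ | $S$ | $D$ | $a_i$ | $y_i$ |
|---|---|---|---|---|
| $K_n$ | $2\Sigma_2$ | $\Sigma_3$ | $\sqrt2A_i$ | $\sqrt2\,r_i$ |
| $R_n$ | $3\Sigma_2$ | $0$ | $\sqrt3A_i$ | $\sqrt{3n/(n+1)}\,r_i$ |

Note that $\sum_iy_i=0$. Let $\mathbb E_i$ be the expectation over $\mathbf x_i$ alone. A quantity is *free of* $\mathbf x_i$ if it is a function of the other observations. Set $\mu_i=\mathbb E_iy_i$ and $M_i=\mathbb E_i(M-n^{-1}y_iy_i^T)$, and define $Z$ and $\Gamma_i$ by

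$$M=D+\frac1n\sum_jy_jy_j^T+Z=M_i+\frac1n(y_iy_i^T+\Gamma_i). \tag{2.2}$$

**Proposition 2.1.** *Let the complex matrix $T$ and the real unit vectors $u,v$ be free of $\mathbf x_i$.*

*(i) We have $\|Ty_i\|\prec\|T\|_2$ and $y_i^TTy_i-\operatorname{tr}ST\prec\|T\|_2$, and likewise for $a_i$. Moreover, $\|\mu_i\|\prec1$, $\|\mu_i-\mu_j\|\le Cn^{-1/2}$, $\mathbb E_i|u^T(y_i-a_i-\mu_i)|^2\prec n^{-1}$, and*

$$\mathbb E_i\,y_i^TTy_i=\operatorname{tr}ST+\mu_i^TT\mu_i+O_\prec(n^{-1/2}\|T\|_1).$$

*(ii) $\|Z\|\prec n^{-1/2}$.*

*(iii) $\|\Gamma_i\|\prec1$, and for deterministic $\delta\in[n^{-1/4},1]$,*

$$u^T\Gamma_iv\prec\delta^{1/2}+\delta^{-1}(\|u\|_\infty+\|v\|_\infty).$$

## 3. Local spectral statistics of $K_n$

For $z=E+\mathrm i\eta\in\mathbb C^+$, consider the finite-$n$ form of the equation of Li, Wang and Wang (2021):

$$\frac1{x(z)}=1+\langle S\Pi(z)\rangle,\qquad \Pi(z)=(D+x(z)S-z)^{-1},\qquad s(z)=\frac1p\operatorname{tr}\Pi(z). \tag{3.1}$$

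**Lemma 3.1.** *(i) Equation (3.1) has a unique solution $x(z)\in\mathbb C^-$. The function $|\Im x|^5$ is Lipschitz, uniformly in $n$, and so extends to $\mathbb R$.*

*(ii) Fix $\kappa>0$ and define the bulk $\mathcal B_\kappa=\{E\in\mathbb R:|\Im x(E)|\ge\kappa\}$. This set is uniformly bounded, and $x,\Pi$ are uniformly Lipschitz within a fixed distance of it. For $E\in\mathcal B_\kappa$ and $\eta\ge0$,*

$$\|\Pi\|\le C,\qquad c\le|x|\le C,\qquad |1-x^2\langle S\Pi S\Pi\rangle|\ge c. \tag{3.2}$$

*(iii) Fix $\delta\in(0,1)$. If $D$ has at most $(1-\delta)n$ eigenvalues in $[E-\delta,E+\delta]$, then $|\Im x(z)|\asymp\Im s(z)$ whenever $\Re z=E$.*

Thus the bulk is the set where the density $\varrho(E)=\pi^{-1}\Im s(E)$ is bounded below, apart from points where about $n$ or more eigenvalues of $D$ accumulate. No such points exist if $p/n\le1-\delta$.

Let $G(z)=(M-z)^{-1}$, and let $\lambda_k$ and $\mathbf u_k$ be the eigenvalues and orthonormal eigenvectors of $M$.

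**Theorem 3.2 (Local law).** *Fix $\varepsilon\in(0,1)$. For deterministic $B$ with $\|B\|\le1$, $E\in\mathcal B_\kappa$ and $n^{-1+\varepsilon}\le\eta\le1$,*

$$\langle B(G(z)-\Pi(z))\rangle\prec(n\eta)^{-3/4}+n^{-1/2}.$$

To describe the eigenvectors, put for $E\in\mathcal B_\kappa$

$$\omega_B(E)=\frac{\langle B\,\Im\Pi(E)\rangle}{\langle\Im\Pi(E)\rangle},\qquad \gamma(E)=\frac{|\Im x(E)|}{\langle\Im\Pi(E)\rangle}.$$

Equation (3.1) gives $\langle(E-D)\Pi\rangle=1-x-p/n$. Taking imaginary parts here and in (3.1), we get

$$\omega_D=E-\gamma,\qquad \omega_S=\gamma/|x|^2. \tag{3.3}$$

**Theorem 3.3 (Quantum unique ergodicity).** *Let $B$ be deterministic with $\|B\|\le1$. For $E\in\mathcal B_\kappa$, let $P_E$ be the spectral projection of $M$ on $[E-n^{-3/4},E+n^{-3/4}]$. Then*

$$\|P_E(B-\omega_B(E))P_E\|_2\prec n^{-1/64}.$$

*In particular, $\max_{k:\lambda_k\in\mathcal B_\kappa}|\mathbf u_k^TB\mathbf u_k-\omega_B(\lambda_k)|\prec n^{-1/64}$.*

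Among matrices with the same eigenvectors as $K_n$, the one closest to $\Sigma_1$ in Frobenius norm has eigenvalues $\mathbf u_k^T\Sigma_1\mathbf u_k$. These oracle values can be recovered by using the two rank matrices together.

**Corollary 3.4 (Optimal shrinkage).** *For $M=K_n$, define*

$$\hat\gamma_k=\tfrac23\mathbf u_k^TR_n\mathbf u_k,\qquad \hat x_k=1-\frac1n\sum_l\frac{\hat\gamma_l}{\lambda_l-\lambda_k-\mathrm in^{-1/2}},\qquad \hat d_k=\lambda_k+\hat\gamma_k(|\hat x_k|^{-2}-1).$$

*Then $\max_{k:\lambda_k\in\mathcal B_\kappa}|\hat d_k-\mathbf u_k^T\Sigma_1\mathbf u_k|\prec n^{-1/64}$.*

When $D=0$, (3.3) reduces to the formula $\omega_S=E/|x|^2$ of Ledoit and Péché (2011).

For our main result, let $\mathrm{Sine}_1$ denote the bulk limit of the GOE, normalized to have intensity $1/\pi$.

**Theorem 3.5 (Bulk universality).** *Assume (A)–(C), and let $M$ be Kendall's or Spearman's matrix. For any sequence $E=E_n\in\mathcal B_\kappa$, the point process*

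$$\sum_{k=1}^p\delta_{\pi p\varrho(E)(\lambda_k-E)}$$

*converges in distribution to $\mathrm{Sine}_1$. All its correlation functions converge vaguely to those of $\mathrm{Sine}_1$.*

**Remark 3.6.** No averaging over $E$ is needed, and the population enters the limit only through the scale $\varrho(E)$. The error exponents in Theorems 3.2 and 3.3 are not expected to be sharp. We do not treat spectral edges or atoms. The marginals may have arbitrarily heavy tails, but (B) excludes strong factors and a common random scale, such as that of the multivariate $t$ distribution.

## 4. Gaussian ensemble and other populations

**Proposition 4.1.** *Conditions (A) and (B) hold if, after strictly increasing transformations of the coordinates, the population is of either of the following types:*

*(a) $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with $\|\Sigma\|\le C$ and $\max_{k\ne l}|\Sigma_{kl}|\le1-c$;*

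*(b) a smooth density $e^{-V}$ with $C^{-1}I\preceq\nabla^2V\preceq CI$.*

In (a), $\Sigma$ may be singular, and $\Sigma_2$ and $\Sigma_3$ need not commute. In the two examples below, $p/n\to c_*\in(0,\infty)$ and $M=K_n$.

### 4.1. Independent case

Here $S=\frac23I$ and $D=\frac13I$. With $t=(3z-1)/2$, equation (3.1) becomes $x^2-(1+t-p/n)x+t=0$. The results therefore apply at every point strictly between $\frac13+\frac23(1-\sqrt{c_*})^2$ and $\frac13+\frac23(1+\sqrt{c_*})^2$.

### 4.2. MA(1) model

Let $\Sigma$ be tridiagonal with off-diagonal entry $\rho$, where $0<|\rho|\le1/2$. The eigenvalues of $\Sigma_3$ are

$$\frac13+\frac4\pi\Big(\arcsin\rho-2\arcsin\frac\rho2\Big)\cos\frac{k\pi}{p+1},\qquad k=1,\dots,p.$$

Their limiting distribution has no atom, so Lemma 3.1(iii) applies at every $E$, for every $c_*$. Together with Lemma 3.1(i), this shows that our results hold wherever the limiting density found by Li, Wang and Wang (2021) is positive. For $c_*>1$, this includes the part of the spectrum that collapses to an atom at $1/3$ under independence.

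# Appendix

Except for the Stein kernel in Section A5, all random quantities below are bounded by a power of $n$. Hence a bound $X\prec Y$ with deterministic $Y\ge n^{-C}$ passes to moments and conditional expectations.

## A1. Proof of Proposition 2.1

We use three standard tools. Applying (A) to powers of $\phi-\mathbb E\phi$ and using Hölder's inequality gives, by induction,

$$\mathbb E|\phi(A_1)-\mathbb E\phi(A_1)|^q\le C_q\mathbb E\|\nabla\phi(A_1)\|^q,\qquad q=2,4,8,\dots \tag{A.1}$$

After truncation, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) shows that, for at most $n$ independent vectors and deterministic $t$,

$$\|v_j\|^2\prec nt,\quad\|\mathbb Ev_jv_j^T\|\le Ct\quad\Longrightarrow\quad\Big\|\sum_jv_jv_j^T\Big\|\prec nt. \tag{A.2}$$

For matrix martingale differences $d_j$ and the Schatten norm of order $q\ge2$, Ricard and Xu (2016) proved

$$\Big(\mathbb E\Big\|\sum_jd_j\Big\|_q^q\Big)^{2/q}\le(q-1)\sum_j(\mathbb E\|d_j\|_q^q)^{2/q}. \tag{A.3}$$

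*Proof of (i).* Applying (A.1) to each coordinate of $Ta_i$ gives $\|Ta_i\|\prec\|T\|_2$. Applying it to $a_i^TTa_i$ then gives $a_i^TTa_i-\operatorname{tr}ST\prec\|T\|_2$.

The $k$th coordinate of $r_i-A_i$ is $2(\hat F_k-F_k)(x_{ik})$, where $\hat F_k$ is the empirical distribution function of the other observations. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\hat F_k-F_k|\prec n^{-1/2}$. Hence $\|y_i-a_i\|\prec1$, which transfers both bounds to $y_i$ and gives $\|\mu_i\|\prec1$.

By (B), the covariance of $y_i-a_i$ under $\mathbb E_i$ has norm $O_\prec(n^{-1})$. The covariance of $y_i$ under $\mathbb E_i$ is therefore within $O_\prec(n^{-1/2})$ of $S$ in norm. Finally, $\mathbb E_ir_i=-(n-1)^{-1}\sum_{j\ne i}A_j$, which bounds $\mu_i-\mu_j$.

*Proof of (ii).* By (A.2), $\|\sum A_iA_i^T\|\prec n$. Since $\|r_i-A_i\|\prec1$, also $\|\sum r_ir_i^T\|\prec n$. This settles Spearman's case. By (2.1), Kendall's case reduces to $\|\mathcal C_n-\mathbb E\mathcal C_n\|\prec n^{-1/2}$, because $\mathbb E\mathcal C_n=(1-2/n)\Sigma_3$.

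Conditionally on $\mathbf x_i$, (B) and (A.2) give $\|\sum_{j\ne i}\epsilon_{ij}\epsilon_{ij}^T\|\prec n$. The terms of $\mathcal C_n$ containing the index $i$ sum to a positive semidefinite matrix bounded above by

$$\frac{C}{n^3}\Big(n\sum_{j\ne i}\epsilon_{ij}\epsilon_{ij}^T+\sum_{j<k}\epsilon_{jk}\epsilon_{jk}^T\Big).$$

So the Doob martingale differences of $\mathcal C_n$ have norm $O_\prec(n^{-1})$. Now use (A.3) with $q$ arbitrarily large.

*Proof of (iii).* For families of vectors $f=(f_j)_{j\ne i}$ and $f^*=(f^*_j)_{j\ne i}$, set

$$\widehat{\operatorname{cov}}(f,f^*)=\frac1{n-1}\sum_{j\ne i}(f_j-\bar f)(f^*_j-\bar f^*)^T,\qquad [f]=\|\widehat{\operatorname{cov}}(f,f)\|^{1/2}.$$

Then $\|\widehat{\operatorname{cov}}(f,f^*)\|\le[f][f^*]$. Let $\mathcal A=(A_{ij})_{j\ne i}$ and $r_j^*=r_j+A_{ij}/(n-1)$. The family $r^*$ is free of $\mathbf x_i$ and sums to zero. Up to a term free of $\mathbf x_i$, the matrix $nM-y_iy_i^T$ equals

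$$H=2\,\widehat{\operatorname{cov}}(\mathcal A,\mathcal A)\quad\text{or}\quad H=\frac{3(n-1)}{n+1}\Big\{\frac{\widehat{\operatorname{cov}}(\mathcal A,\mathcal A)}{n-1}-\widehat{\operatorname{cov}}(\mathcal A,r^*)-\widehat{\operatorname{cov}}(r^*,\mathcal A)\Big\}$$

in Kendall's and Spearman's case, respectively. Thus $\Gamma_i=H-\mathbb E_iH$.

Let $f_j=\varphi(A_i-A_j)$, where $|\varphi|\le1$ acts coordinatewise. We claim that

$$[f]\prec1,\qquad\text{and}\qquad[f]\prec\delta^{1/2}\ \text{ if }\varphi\text{ vanishes outside }[-\delta,\delta]. \tag{A.4}$$

Condition on $\mathbf x_i$, center the $f_j$, and apply (B) and (A.2). This gives the first bound at once. For the second, the coordinate variances are at most $\delta$, and $\|f_j\|^2\le\sum_k\chi((A_i-A_j)_k/\delta)$ for a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. This sum has conditional mean at most $2p\delta$ and gradient at most $C\sqrt p/\delta\le Cn\delta$. So $\|f_j\|^2\prec n\delta$ by (A.1), and (A.2) applies with $t=\delta$.

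In particular, $[\mathcal A]\prec1$. Also $[r^*]\prec1$ by the proof of (ii), so $\|\Gamma_i\|\prec1$.

Now replace the sign function in $\mathcal A$ by a smooth, odd, nondecreasing function $\varphi_\delta$ that agrees with it outside $[-\delta,\delta]$ and satisfies $\varphi_\delta'\le C/\delta$. Call the resulting matrix $H^\delta$. By (A.4), $\|H-H^\delta\|\prec\delta^{1/2}$.

Differentiating $u^T\widehat{\operatorname{cov}}(\varphi_\delta(A_i-A_\cdot),f^*)v$ with respect to $A_i$ in the first slot gives the vector

$$\operatorname{diag}(u)\,\widehat{\operatorname{cov}}(\varphi_\delta'(A_i-A_\cdot),f^*)\,v.$$

By (A.4), its norm is $O_\prec(\delta^{-1}\|u\|_\infty[f^*])$. The second slot is symmetric. Applying (A.1) to $u^TH^\delta v$ under $\mathbb E_i$ proves (iii). ∎

## A2. Proof of Lemma 3.1

For any $x\in\mathbb C^-$, the matrix $\Pi=(D+xS-z)^{-1}$ is complex symmetric and satisfies

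$$\Im\Pi=\Pi(\eta+|\Im x|S)\Pi^*=\Pi^*(\eta+|\Im x|S)\Pi,\qquad\|\Pi\|\le\min(\eta^{-1},C|\Im x|^{-1}). \tag{A.5}$$

With $x=1/(1+e)$, the map $e\mapsto\langle S\Pi\rangle$ is a bounded holomorphic self-map of $\mathbb C^+$. Its limit at a real $e\ne-1$ lies in $\mathbb C^+$, and its limit at $-1$ is $0$. It has no boundary fixed point, so by the Denjoy–Wolff theorem it has exactly one fixed point in $\mathbb C^+$.

At the solution, put $U=xS^{1/2}\Pi S^{1/2}$. Equation (3.1) gives $\langle U\rangle=1-x$ and $|\Im x|/|x|^2=\langle S\,\Im\Pi\rangle$. By (A.5), $\langle UU^*\rangle\le1$. The Cauchy–Schwarz inequality now yields $|1-x|^2\le p/n$ and

$$\Re(1-\langle U^2\rangle)=1-\langle UU^*\rangle+2\langle(\Im U)^2\rangle\ge\frac{2n}p(\Im x)^2.$$

By the implicit function theorem, $x$ is analytic and $x'(1-\langle U^2\rangle)=-x^2\langle S\Pi^2\rangle$. Hence $|x'|\le C|\Im x|^{-4}$. This proves (i) and the Lipschitz claims in (ii). The bulk is bounded because $|\Im x|\le C\|\Pi\|\le C/|E|$ for large $|E|$.

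For $E\in\mathcal B_\kappa$ and bounded $\eta$, we have $|\Im x|\ge c$ by (i) and Harnack's inequality. For large $\eta$, we have $\|\Pi\|\le1/\eta$. Both cases give (3.2).

For (iii), it suffices to show $|x|\ge c$. Move the eigenvalues of $D$ that lie in $[E-\delta,E+\delta]$ to $E+\delta$. For small $|x|$, this writes $U$ as a matrix of norm at most $C|x|/\delta$ plus a matrix of rank at most $(1-\delta)n$. Therefore $|1-x|\le\sqrt{1-\delta}+C|x|/\delta$, which bounds $|x|$ below. ∎

## A3. Proof of Theorem 3.2

The following lemma, in the spirit of Chatterjee (2007), will be used three times.

**Lemma A.1.** *Let $\Phi\ge n^{-C}$ be deterministic, and suppose that $X=n^{-1}\sum_i\zeta_i+O_\prec(\Phi)$ with $\mathbb E_i\zeta_i=0$. Suppose there are $X_i$ free of $\mathbf x_i$ with $X-X_i\prec\Phi$ and $\zeta_i(X-X_i)\prec\Phi^2$. Then $X\prec\Phi$.*

*Proof.* Let $\psi(X)=X^{q-1}\bar X^q$. Since $\mathbb E\zeta_i\psi(X_i)=0$, for every $\varepsilon>0$ and large $n$,

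$$\mathbb E|X|^{2q}=\frac1n\sum_i\mathbb E\zeta_i\{\psi(X)-\psi(X_i)\}+\mathbb E\,O_\prec(\Phi)\psi(X)\le n^\varepsilon\big(\Phi\,\mathbb E|X|^{2q-1}+\Phi^2\mathbb E|X|^{2q-2}+\Phi^{2q}\big).$$

Young's and Markov's inequalities finish the proof. ∎

Let $E\in\mathcal B_\kappa$ and $n^{-1+\varepsilon}\le\eta\le n$. Put $\Psi=(n\eta)^{-1/2}$ and $\theta_B=\langle B(G-\Pi)\rangle$. For bounded deterministic $Q$, define

$$G_i=(M_i-z)^{-1},\quad\hat G_i=(M_i+\Gamma_i/n-z)^{-1},\quad q_i(Q)=\frac1ny_i^T\hat G_iQy_i,\quad\beta_i=\frac1{1+q_i(I)}.$$

The Sherman–Morrison formula gives

$$G=\hat G_i-n^{-1}\beta_i\hat G_iy_iy_i^T\hat G_i,\qquad Gy_i=\beta_i\hat G_iy_i,\qquad\beta_i=1-n^{-1}y_i^TGy_i.$$

*Step 1: consequences of an a priori bound.* Let $\Omega(z)$ be the event that $|\theta_S(E+\mathrm it)|\le n^{-\varepsilon/4}$ for all $t\in[\eta,n]$. We work on this event until the end of Step 2. Since $S\succeq cI$, we have $\Im\langle G(E+\mathrm it)\rangle\le C$ for all $t\ge\eta$. Therefore

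$$\#\{k:|\lambda_k-E|\le t\}\le Cnt\quad(t\ge\eta),\qquad\|G\|_2\le Cn\Psi,\qquad\|G\|_1\prec n. \tag{A.6}$$

The rank-one formula gives $\|G-\hat G_i\|_1\le1/\eta$. Also $G_i-\hat G_i=n^{-1}G_i\Gamma_i\hat G_i=n^{-1}\hat G_i\Gamma_iG_i$, and $\|\Gamma_i\|/(n\eta)\prec\Psi^2$. With Proposition 2.1(i), this yields

$$\|G-G_i\|_1\prec n\Psi^2,\qquad\|G_i\|_1\prec n,\qquad\|G_i\|_2+\|G_iQy_i\|+\|\hat G_iQy_i\|\prec n\Psi. \tag{A.7}$$

So replacing $\hat G_i$ by $G_i$ in $q_i(Q)$ costs $O_\prec(\Psi^2)$. Put $\zeta_i(Q)=n^{-1}(1-\mathbb E_i)y_i^TG_iQy_i$. Proposition 2.1(i) gives

$$q_i(Q)=\langle QSG\rangle+\zeta_i(Q)+O_\prec(\Psi^2+n^{-1/2}),\qquad\zeta_i(Q)\prec\Psi. \tag{A.8}$$

Taking $Q=I$, we obtain $\beta_i=x-x^2(\theta_S+\zeta_i(I))+O_\prec(|\theta_S|^2+\Psi^2+n^{-1/2})$.

*Step 2: the self-consistent equation.* Multiply $(M-z)G=I$ by $B\Pi$, take the trace and use (2.2). This gives

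$$\theta_B=x\langle B\Pi SG\rangle-\frac1n\sum_i\beta_iq_i(B\Pi)-\langle B\Pi ZG\rangle.$$

The last term is $O_\prec(n^{-1/2})$ by Proposition 2.1(ii) and (A.6). Writing $\zeta=n^{-1}\sum_i\zeta_i$, we get

$$\theta_B=x^2\langle B\Pi SG\rangle(\theta_S+\zeta(I))-x\zeta(B\Pi)+O_\prec(|\theta_S|^2+\Psi^2+n^{-1/2}). \tag{A.9}$$

In particular, $\theta_B\prec|\theta_S|+\Psi+n^{-1/2}$ for all bounded $B$. Use this bound for $\theta_{S\Pi S}$ in (A.9) with $B=S$. Then (3.2) gives $\theta_S\prec|\theta_S|^2+\Psi+n^{-1/2}$. On $\Omega(z)$ the quadratic term can be absorbed, so $\theta_S\prec\Psi+n^{-1/2}\le2n^{-\varepsilon/2}$.

*Step 3: continuity and averaging.* The event $\Omega(E+\mathrm in)$ always holds for large $n$, and $\theta_S$ is $Cn^2$-Lipschitz in $\eta$. Descend along a grid of mesh $n^{-4}$, using Step 2 and a union bound. This shows that $\Omega(z)$ holds with probability $1-O(n^{-d})$ for every $d$. Hence (A.6)–(A.9) hold without restriction to $\Omega(z)$, and $\theta_B\prec\Psi+n^{-1/2}$. By interlacing and Weyl's inequality, the count in (A.6) also holds for $M_i$.

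We may now replace $G$ by $\Pi$ on the right of (A.9) and solve for $\theta_S$. Up to $O_\prec(\Psi^2+n^{-1/2})$, each $\theta_B$ is then a linear combination of three terms $\zeta(Q)$ with bounded deterministic coefficients. Apply Lemma A.1 with $X_i=\langle B(G_i-\Pi)\rangle$ and $\Phi=\Psi^{3/2}+n^{-1/2}$. This proves the theorem. ∎

With this $\Phi$, we record for later use that

$$q_i(Q)=\langle QS\Pi\rangle+\zeta_i(Q)+O_\prec(\Phi),\qquad\beta_i=x-x^2\zeta_i(I)+O_\prec(\Phi). \tag{A.10}$$

## A4. Proofs of Theorem 3.3 and Corollary 3.4

Take $\eta=n^{-3/4}$, so that $\Psi=n^{-1/8}$. The errors in (A.10) are then $O_\prec(\Psi^{3/2})$. We will also use

$$\hat G_iQy_i=G_i(Qy_i-v),\qquad v=n^{-1}\Gamma_i\hat G_iQy_i,\qquad\|v\|\prec\Psi. \tag{A.11}$$

*Step 1: the conditional means.* We show that

$$\eta\|G_i\mu_i\|\prec\Psi^{1/2}. \tag{A.12}$$

Put $X=\eta\mu_1^TG\mu_1$, $X_i=\eta\mu_i^TG_i\mu_i$ and $\zeta_i=\eta(y_i-\mu_i)^TG_i\mu_i$. Then $\mathbb E_i\zeta_i=0$ and $\zeta_i\prec1$. By (A.10) and (A.11),

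$$\eta y_i^TG\mu_i=x(X_i+\zeta_i)+O_\prec(\Psi).$$

In particular, the left side is $O_\prec(1)$. The identity $G-G_i=-n^{-1}G(y_iy_i^T+\Gamma_i)G_i$ and the bound on $\mu_i-\mu_1$ now give $X-X_i\prec\Psi^2$.

Replacing $\mu_i$ by $\mu_1$ on the left of the last display costs $O_\prec(\eta\cdot n\Psi\cdot n^{-1/2})=O_\prec(\Psi^3)$. Since $\sum_iy_i=0$, averaging over $i$ gives $X=-n^{-1}\sum\zeta_i+O_\prec(\Psi)$. By Lemma A.1, $X\prec\Psi$. As $\Im X_i=\eta^2\|G_i\mu_i\|^2$, (A.12) follows.

*Step 2: products of two resolvents.* Allow $B$ to be complex and nonsymmetric. After subtracting a multiple of $I$, assume $\omega_B(E)=0$. For $z_1,z_2\in\{z,\bar z\}$, put

$$T=\eta^2G(z_1)BG(z_2),$$

and define $T_i$ and $\hat T_i$ in the same way from $G_i$ and $\hat G_i$. The norms $\Lambda=\|T\|_2$ and $\Lambda_i=\|T_i\|_2$ do not depend on the choice of $z_1,z_2$. We have $\|P_EBP_E\|_2\le2\Lambda$, and $\Lambda\prec\Psi^{-1}$ by (A.6).

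For $t\ge1$, the spectral projection $P$ of $M$ on $[E-t\eta,E+t\eta]$ has rank at most $Ct\Psi^{-2}$, and $\|(I-P)\eta G\|_2^2\le C\Psi^{-2}/t$. Splitting $T$ into blocks gives

$$\|T\|_1\le C(\sqrt t\,\Psi^{-1}\Lambda+\Psi^{-2}/t).$$

This also holds for $t<1$, because $\|T\|_1\le C\Psi^{-2}$. Optimizing in $t$, and arguing likewise for $M_i$, we obtain

$$\|T\|_1\prec\Psi^{-4/3}\Lambda^{2/3},\qquad\|T_i\|_1\prec\Psi^{-4/3}\Lambda_i^{2/3}.$$

Next, $T=(I-N_1)T_i(I-N_2)^T$ with $N_j=n^{-1}G(z_j)(y_iy_i^T+\Gamma_i)$. Expand the product and use $\|Gy_i\|\prec n\Psi$ and Proposition 2.1(i). This gives

$$\|T-T_i\|_1\prec\Psi\Lambda_i+\Psi^2\|T_i\|_1\prec\Psi\Lambda_i+\Psi^{2/3}\Lambda_i^{2/3}.$$

Since $|\Lambda-\Lambda_i|\le\|T-T_i\|_1$, Young's inequality yields $\Lambda_i\prec\Lambda+\Psi^2$.

*Step 3: a self-improving bound.* Suppose $\Lambda\prec\ell$ for a deterministic $\ell\in[\Psi^{1/8},\Psi^{-1}]$, and set $\Phi=\Psi^{1/6}\ell^{2/3}$. Then $\Psi\ell+\Psi^{1/2}\le2\Phi$, and Step 2 gives

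$$\Lambda_i\prec\ell\le\Psi^{-1/2}\Phi,\qquad\|T_i\|_1\prec\Psi^{-3/2}\Phi,\qquad\|T-T_i\|_1\prec\Psi^{1/2}\Phi. \tag{A.13}$$

Write $X\simeq Y$ if $X-Y=n^{-1}\sum\zeta_i+O_\prec(\Phi)$ for some $\zeta_i\prec\Psi^{-1/2}\Phi$ with $\mathbb E_i\zeta_i=0$.

From $(M-z_1)T=\eta^2BG(z_2)$ and (2.2),

$$\operatorname{tr}Q(D-z_1)T+\frac1n\sum_iy_i^TTQy_i=\eta^2\operatorname{tr}QBG(z_2)-\operatorname{tr}QZT\prec\Psi^2.$$

By the Sherman–Morrison formula,

$$y_i^TTQy_i=\beta_i(z_1)\big\{y_i^T\hat T_iQy_i-\beta_i(z_2)\,q_i(Q;z_2)\,y_i^T\hat T_iy_i\big\}.$$

By (A.11), Proposition 2.1(i) and (A.12),

$$y_i^T\hat T_iQy_i=\operatorname{tr}QST_i+(1-\mathbb E_i)y_i^TT_iQy_i+O_\prec(\Psi\ell+\Psi^{1/2}+\Psi^4\|T_i\|_1).$$

The centered term here is $O_\prec(\ell)$, and the error is $O_\prec(\Phi)$.

Insert this expansion and (A.10) into the previous display. The terms with exactly one centered factor and no error factor have $\mathbb E_i$-mean zero and size $O_\prec(\ell+\Psi\|T_i\|_1)=O_\prec(\Psi^{-1/2}\Phi)$. All other terms beyond the leading one are $O_\prec(\Phi)$ by (A.13). In the leading term, (A.13) lets us replace $T_i$ by $T$.

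Write $x_j=x(z_j)$ and $\Pi_j=\Pi(z_j)$, defined by conjugation in $\mathbb C^-$. We have shown

$$\operatorname{tr}Q(D+x_1S-z_1)T\simeq x_1x_2\langle QS\Pi_2\rangle\operatorname{tr}ST.$$

Replacing $Q$ by $Q\Pi_1$ gives

$$\operatorname{tr}QT\simeq x_1x_2\langle Q\Pi_1S\Pi_2\rangle\operatorname{tr}ST. \tag{A.14}$$

If $z_1=z_2$, take $Q=S$ and use (3.2) to get $\operatorname{tr}ST\simeq0$. Then $\operatorname{tr}B^*T\simeq0$ as well.

If $z_1=\bar z_2$, then (A.5) and $\omega_B(E)=0$ give $\langle B^*\Pi_1S\Pi_2\rangle=O(\eta)$. Since $\eta\|T\|_1\prec\Psi^4$, again $\operatorname{tr}B^*T\simeq0$.

In both cases, Lemma A.1 with $X_i=\operatorname{tr}B^*T_i$ and (A.13) give $\operatorname{tr}B^*T\prec\Phi$. Now $\Lambda^2=\eta^2\operatorname{tr}(B^*\,\Im G\,B\,\Im G)$ is a linear combination of these four traces. Hence $\Lambda\prec\ell$ implies $\Lambda\prec\Psi^{1/12}\ell^{1/3}$. Iterating from $\ell=\Psi^{-1}$ gives

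$$\Lambda+\Lambda_i\prec\Psi^{1/8}=n^{-1/64}.$$

This proves the first claim of Theorem 3.3. The second follows by taking an $n^{-3/4}$-net of $\mathcal B_\kappa$, since $\omega_B$ is Lipschitz. ∎

Let $P_i$ be the spectral projection of $M_i$ on the same window as $P_E$. For unit eigenvectors $u,v$ of $M_i$ in this window, we have also proved

$$\|P_i(B-\omega_B)P_i\|_2\prec n^{-1/64}\|B\|,\qquad\|P_i\mu_i\|\prec n^{-1/16},\qquad u^T\Gamma_iv\prec n^{-1/384}. \tag{A.15}$$

For the last bound, take $B$ to be a coordinate projection, so that $\omega_B=O(n^{-1})$. This gives $\|u\|_\infty,\|v\|_\infty\prec n^{-1/128}$. Then use Proposition 2.1(iii) with $\delta=n^{-1/192}$.

*Proof of Corollary 3.4.* We have $\|\frac23R_n-n^{-1}\sum y_iy_i^T\|\prec n^{-1}$. By (2.2), Theorem 3.3 and (3.3),

$$\hat\gamma_k=\lambda_k-\mathbf u_k^TD\mathbf u_k+O_\prec(n^{-1/2})=\gamma(\lambda_k)+O_\prec(n^{-1/64}).$$

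Also $\hat x_k=n^{-1}\sum_i\beta_i(\lambda_k+\mathrm in^{-1/2})+O_\prec(n^{-1/2})$. By (A.10) on a fine net, this equals $x(\lambda_k)+O_\prec(n^{-1/4})$. Finally, $\omega_{\Sigma_1}=\omega_S+\omega_D=E+\gamma(|x|^{-2}-1)$, so Theorem 3.3 applies. ∎

## A5. Proof of Theorem 3.5

Write $f[w,v]=\partial_v\{(f(v)-f(w))/(v-w)\}$, extended continuously to $v=w$. We use the following special case of Bourgade and Huang (2026, Theorem 1.9, with $\beta=1$).

**Theorem A.2.** *Let $\mathsf s_n(w)=b_n+\sum_k(t_k-w)^{-1}$, where $b_n$ is a real constant and $t_1,\dots,t_{p(n)}$ are random real points. Suppose that for every $q\ge0$, uniformly for $w,w_1,\dots,w_q$ in compact subsets of $\mathbb C\setminus\mathbb R$,*

$$\mathbb E\Big[\{\mathsf s_n(w)^2+1+\mathsf s_n'(w)\}\prod_{j=1}^q\mathsf s_n(w_j)+2\sum_{j=1}^q\mathsf s_n[w,w_j]\prod_{l\ne j}\mathsf s_n(w_l)\Big]\to0. \tag{A.16}$$

*Then $\sum_k\delta_{t_k}$ converges in distribution, in the vague topology, to $\mathrm{Sine}_1$.*

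Fix $q$. From now on $x,\Pi,\omega_B,\gamma$ are evaluated at $E$, and $m=\langle\Pi\rangle$. The numbers $\Im m$, $\gamma$ and $\omega_S$ are of order one. Put

$$\mathcal G(w)=n^{-1}G(E+w/n),\qquad g=\operatorname{tr}\mathcal G.$$

Define $\mathcal G_i$, $\hat{\mathcal G}_i$ and $g_i=\operatorname{tr}\mathcal G_i$ in the same way, and regard $\beta_i=1-y_i^T\mathcal Gy_i$ as a function of $w$. Unless specified, spectral parameters range over compact subsets of $\mathbb C\setminus\mathbb R$.

By (A.6), the matrices $n(M-E)$ and $n(M_i-E)$ have $O_\prec(t)$ eigenvalues in $[-t,t]$ for $t\ge1$. Hence $\|\mathcal G\|_1+\|\mathcal G_i\|_1\prec1$.

The Stieltjes transform $f$ of any finite positive measure satisfies, for $t\ge1$,

$$|f(w)|\le Ct|f(\mathrm it)|,\qquad|\Im f(w)|\ge ct^{-1}\Im f(\mathrm it). \tag{A.17}$$

Both bounds follow from $c|h-w|\le|h-\mathrm it|\le Ct|h-w|$ for real $h$. Applying the first to $1-\beta_i$ with $t=n^\varepsilon$, and using (A.10), gives $\beta_i(w)\prec1$.

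Write $X\approx Y$ if $\mathbb E|X-Y|=O(n^{-c})$ for some $c>0$, uniformly in $i$ and on compact sets. This relation is preserved under multiplication by variables that are $O_\prec(1)$. For analytic functions, Cauchy's formula shows that it also passes to $f'$ and $f[w,v]$.

*Step 1: all traces are affine in $g$.* For bounded deterministic $B$, we claim

$$\operatorname{tr}B\mathcal G\approx\langle B\Pi\rangle+\omega_B(g-m),$$

and the same for $\mathcal G_i$ and $g_i$. It suffices to treat $\omega_B=0$. At $w_*=\mathrm in^{1/8}$, the claim follows from Theorem 3.2 and (A.7). In $\operatorname{tr}B\{\mathcal G(w)-\mathcal G(w_*)\}$, the eigenvalues within $n^{-3/4}$ of $E$ contribute $O_\prec(n^{-1/64})$ by Theorem 3.3. The others contribute $O_\prec(n^{1/8}n^{-1/4})$ by the eigenvalue count. For $\mathcal G_i$, use (A.15) in place of Theorem 3.3.

By (2.2), $n^{-1}\sum\beta_i\approx1-p/n-\operatorname{tr}(E-D)\mathcal G$. The choices $B=E-D$ and $B=S$ therefore give

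$$\frac1n\sum_i\beta_i\approx x-\gamma(g-m),\qquad1+\operatorname{tr}S\mathcal G_i\approx x^{-1}+\omega_S(g_i-m). \tag{A.18}$$

*Step 2: reduction to a few projections of one observation.* Let $L=n^\alpha$, where $\alpha>0$ is small and depends only on $q$. Let $h_k,u_k$ be the eigenvalues and eigenvectors of $n(M_i-E)$. Consider the event

$$\|\mathcal G_i(\mathrm i)\|_1\le L,\qquad\sum_{|h_k|>L}h_k^{-2}\ge L^{-3}.$$

It is free of $\mathbf x_i$ and has probability $1-O(n^{-d})$ for every $d$. For the second condition, note that the local law gives $\Im g_i(\mathrm iL^2)\ge c$, while the indices with $|h_k|\le L$ contribute only $O_\prec(L^{-1})$.

On this event let $J=\{k:|h_k|\le L\}$, and otherwise let $J=\emptyset$. Then $|J|\le2L^2$. Put $P=\sum_{k\in J}u_ku_k^T$, $P^\perp=I-P$ and $\xi_k=u_k^Ta_i$, and define

$$\sigma(w)=1+\operatorname{tr}SP^\perp\mathcal G_i(w)+\sum_{k\in J}\frac{\xi_k^2}{h_k-w},\qquad\tilde\beta=\frac1\sigma,\qquad\tilde g=g_i-\frac{\sigma'}\sigma.$$

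Proposition 2.1(i) gives $\sigma\prec1$. With the local law, it also gives $\sigma(\mathrm it)=x^{-1}+O_\prec(t^{-1/2})$ for $t=n^\varepsilon$. So $\tilde\beta\prec1$ by (A.17). If $J\ne\emptyset$, then $|\sigma|\ge|\Im\sigma|\ge cL^{-3}$ for every value of $\xi=(\xi_k)_{k\in J}$. If $J=\emptyset$, then $|\sigma|\ge n^{-C}$.

We claim that

$$\beta_i\approx\tilde\beta,\qquad g\approx\tilde g. \tag{A.19}$$

The eigenvalue count and Proposition 2.1(i) give

$$\|\mathcal G_i\|_2+\|\mathcal G_iy_i\|\prec1,\qquad\|P^\perp\mathcal G_i\|_2+\|P^\perp\mathcal G_iy_i\|\prec L^{-1/2}.$$

The same bounds hold for $\hat{\mathcal G}_i$, because $\hat{\mathcal G}_i=(I-\hat{\mathcal G}_i\Gamma_i)\mathcal G_i=\mathcal G_i(I-\Gamma_i\hat{\mathcal G}_i)$ and $\|\hat{\mathcal G}_i\|\le C$. By (A.15), $\|P\Gamma_iP\|\prec L^2n^{-1/384}$.

Insert $\Gamma_i=P\Gamma_iP+P^\perp\Gamma_i+P\Gamma_iP^\perp$ into $\mathcal G_i-\hat{\mathcal G}_i=\mathcal G_i\Gamma_i\hat{\mathcal G}_i$. Each of the three terms carries a small factor, so

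$$\operatorname{tr}\hat{\mathcal G}_i\approx g_i,\qquad y_i^T\hat{\mathcal G}_iy_i\approx y_i^T\mathcal G_iy_i.$$

Proposition 2.1(i) and (A.15) also give $y_i^TP^\perp\mathcal G_iy_i\approx\operatorname{tr}SP^\perp\mathcal G_i$ and $\|P(y_i-a_i)\|\approx0$. Thus $\beta_i^{-1}\approx\sigma$. Since $g=\operatorname{tr}\hat{\mathcal G}_i-\beta_i(\beta_i^{-1})'$, (A.19) follows.

*Step 3: approximate Gaussian integration by parts.* Let $\phi_k(\xi)$, $k\in J$, be smooth functions that may depend on the other observations. Assume that they and their first two derivatives are bounded by $L^C(1+\|\xi\|)^C$. We show that, with $\nu=n^{1/128}$ and $C'$ depending only on $C$,

$$\Big|\mathbb E\sum_{k\in J}\{\xi_k\phi_k-\omega_S\,\partial_k\phi_k\}\Big|\le L^{C'}\nu^{-1}. \tag{A.20}$$

By (A), the functional $\nabla\phi\mapsto\mathbb E[(u^Ta_i)\phi(a_i)]$ is well defined on gradients in $L^2$ and has norm at most $C\|u\|$. As in Courtade, Fathi and Pananjady (2019), the Riesz theorem provides a matrix $\tau=\tau(a_i)$ with

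$$\mathbb E[a_i\phi(a_i)]=\mathbb E[\tau\nabla\phi(a_i)],\qquad\mathbb E\|\tau^Tu\|^2\le C\|u\|^2.$$

Consequently, $\mathbb E\|\tau\|_2^2\le Cn$, $\mathbb E\|P\tau\|_2^2\le CL^2$, and

$$\mathbb E\sum_k\xi_k\phi_k=\mathbb E\sum_{k,l}(u_k^T\tau u_l)\,\partial_l\phi_k.$$

The key point is that $\tau$ is independent of $M_i$, so (A.15) applies to bounded functions of $\tau$. Let $\Theta$ be the spectral projection of $\tau^T\tau$ on $(\nu^2,\infty)$, and let $\tau_0=\tau(I-\Theta)$. Then

$$\|\tau_0\|\le\nu,\qquad\omega_\Theta\le\frac{C\|\tau\|_2^2}{n\nu^2},\qquad|\omega_\tau-\omega_{\tau_0}|\le\frac Cn\|\tau\Theta\|_1\le\frac{C\|\tau\|_2^2}{n\nu}.$$

Applying (A.15) to $\tau_0$ and to $\Theta$ gives

$$\|P(\tau_0-\omega_{\tau_0})P\|_2\prec\nu^{-1},\qquad\mathbb E\|\Theta P\|_2^2=\mathbb E\operatorname{tr}P\Theta P\prec L^2\nu^{-2}.$$

Since $\|P\tau\Theta P\|_2\le\|P\tau\|_2\|\Theta P\|_2$, we conclude that $\mathbb E\|P(\tau-\omega_\tau)P\|_2\prec L^2\nu^{-1}$.

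We have $\|\xi\|\prec L$, so the derivatives of $\phi_k$ are dominated by a fixed power of $L$. The exceptional events are negligible by the Cauchy–Schwarz inequality. This proves (A.20) with $\omega_\tau$ in place of $\omega_S$.

To replace $\omega_\tau$, let $W=\Im\Pi/\operatorname{tr}\Im\Pi$ and $\psi=\sum_k\partial_k\phi_k$. The defining identity of $\tau$ gives

$$\mathbb E[a_i^TWa_i\,\psi]=\mathbb E[\omega_\tau\psi]+\mathbb E[(Wa_i)^T\tau\,\nabla_{a_i}\psi].$$

Here $\|W\|\le C/n$, so $a_i^TWa_i=\omega_S+O_\prec(n^{-1/2})$ and $\|Wa_i\|\le Cn^{-1/2}$. The vector $\nabla_{a_i}\psi$ lies in the range of $P$, and

$$n^{-1/2}\,\mathbb E\|\tau P\|\le n^{-1/2}\big(\nu+\mathbb E\|\tau\|_2\|\Theta P\|_2\big)\prec L\nu^{-1}.$$

This proves (A.20).

*Step 4: the loop equations.* Let $\tilde F=\prod_j(\tilde g(w_j)-\Re m)$, and let $\tilde F_j$ be the same product without its $j$th factor. Define $F$ and $F_j$ in the same way from $g$. Apply (A.20) to

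$$\phi_k=\frac{\xi_k}{h_k-w}\,\tilde\beta(w)\tilde F.$$

By the bounds in Step 2, the growth condition holds with an exponent depending only on $q$. So the right side of (A.20) tends to zero if $\alpha$ is small enough.

Put $\mathcal D=\sum_{k\in J}\xi_k(h_k-w)^{-1}\partial_k$. Functions without an argument are evaluated at $w$. Then

$$\sum_k\xi_k\phi_k=\{1-(1+\operatorname{tr}SP^\perp\mathcal G_i)\tilde\beta\}\tilde F,\qquad\sum_k\partial_k\phi_k=\operatorname{tr}(P\mathcal G_i)\,\tilde\beta\tilde F+\mathcal D(\tilde\beta\tilde F).$$

The indices outside $J$ contribute $O_\prec(L^{-1})$ to the difference quotient of $\sigma$. Hence $\mathcal D\sigma(v)\approx2\{\sigma(v)-\sigma(w)\}/(v-w)$, and therefore

$$\mathcal D\tilde\beta\approx2\tilde\beta',\qquad\tilde\beta\,\mathcal D\tilde g(v)=-\tilde\beta\,\partial_v\frac{\mathcal D\sigma(v)}{\sigma(v)}\approx2\tilde\beta[w,v].$$

By (A.15) and (A.18),

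$$1+\operatorname{tr}SP^\perp\mathcal G_i+\omega_S\operatorname{tr}P\mathcal G_i\approx x^{-1}+\omega_S(g_i-m).$$

Also $g_i\tilde\beta=\tilde g\tilde\beta-\tilde\beta'$. Substitute these relations into (A.20), and then use (A.19). We obtain

$$\mathbb E\Big[\big\{1-(x^{-1}+\omega_S(g-m))\beta_i-\omega_S\beta_i'\big\}F-2\omega_S\sum_j\beta_i[w,w_j]F_j\Big]\to0.$$

This expression is affine in $\beta_i$. We may thus average over $i$ and, by (A.18), replace $\beta_i$ with $x-\gamma(g-m)$. By (3.3) and $\bar x-x=2\mathrm i\gamma\,\Im m$,

$$1-\{x^{-1}+\omega_S(g-m)\}\{x-\gamma(g-m)\}=\omega_S\gamma\,(g-m)(g-\bar m).$$

Dividing by $\omega_S\gamma$ gives

$$\mathbb E\Big[\{(g-m)(g-\bar m)+g'\}F+2\sum_jg[w,w_j]F_j\Big]\to0.$$

This is (A.16) for $\mathsf s_n(w)=\{g(w/\Im m)-\Re m\}/\Im m$, whose poles are the points $\pi p\varrho(E)(\lambda_k-E)$. Theorem A.2 gives convergence in distribution.

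Finally, for $k\ge2$, use (A.16) with $w=\mathrm i$, with $k-2$ of the $w_j$ equal to $\mathrm i$, and with $k$ of them equal to $-\mathrm i$. Both $|\mathsf s_n'(\mathrm i)|$ and $|\mathsf s_n[\mathrm i,\pm\mathrm i]|$ are at most $\Im\mathsf s_n(\mathrm i)$. Hence

$$\mathbb E|\mathsf s_n(\mathrm i)|^{2k}\le C_k\,\mathbb E(1+|\mathsf s_n(\mathrm i)|)^{2k-1},$$

so all moments of $\mathsf s_n(\mathrm i)$ are bounded. The number of points in $[-t,t]$ is at most $(1+t^2)\Im\mathsf s_n(\mathrm i)$. Uniform integrability now gives convergence of the correlation functions. ∎

## A6. Proof of Proposition 4.1

(a) The vector $A_1$ is a $C$-Lipschitz function of a standard Gaussian vector, so (A) follows from the Gaussian Poincaré inequality.

Let $\hat f_j\in\mathbb R^p$ collect the $j$th normalized Hermite coefficients of $f_1,\dots,f_p$, and let $\Sigma^{\circ j}$ be the entrywise power. Then $\operatorname{var}\sum_kf_k(x_{1k})=\sum_{j\ge1}\hat f_j^T\Sigma^{\circ j}\hat f_j$. Schur's inequality $\|\Sigma^{\circ j}\|\le\|\Sigma\|$ gives the first part of (B).

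The matrix $\Sigma_2=\frac2\pi\arcsin(\Sigma/2)$ is a positive combination of the positive semidefinite matrices $\Sigma^{\circ j}$ with $j$ odd. The absolute off-diagonal row sums of $\Sigma^{\circ j}$ are at most $(1-c)^{j-2}\|\Sigma\|^2$. So $\Sigma^{\circ j}\succeq I/2$ for some fixed odd $j$, and $\Sigma_2$ is bounded below.

(b) The marginal densities $F_k'$ are log-concave. Their variances are of order one by the Brascamp–Lieb and Cramér–Rao inequalities. Hence $\sup F_k'\le C$ and $\int(F_k')^2\ge c$. The first bound and the Brascamp–Lieb inequality give (A).

Integration by parts gives $\mathbb EA_1\nabla V^T=\operatorname{diag}(2\int(F_k')^2)$ and $\mathbb E\nabla V\nabla V^T=\mathbb E\nabla^2V\preceq CI$. The Cauchy–Schwarz inequality then yields $\Sigma_2\succeq cI$.

For the variance bound we use the standard $L^2$ duality argument. Let $\mathcal L_k=\partial_k^2-(\partial_kV)\partial_k$ and $\mathcal L=\sum_k\mathcal L_k$. For $h\in C_c^\infty$, Bochner's formula gives

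$$\sum_k\mathbb E(\mathcal L_kh)^2=\sum_k\mathbb E\{(\partial_k^2h)^2+\partial_k^2V(\partial_kh)^2\}\le C\,\mathbb E\{\|\nabla^2h\|_2^2+\nabla h^T\nabla^2V\nabla h\}=C\,\mathbb E(\mathcal Lh)^2.$$

For centered $f_k$, it follows that

$$\mathbb E\Big[\mathcal Lh\sum_kf_k\Big]=\sum_k\mathbb E[f_k\mathcal L_kh]\le C\Big(\sum_k\operatorname{var}f_k\Big)^{1/2}\{\mathbb E(\mathcal Lh)^2\}^{1/2}.$$

The functions $\mathcal Lh$ are dense among centered $L^2$ functions (Cordero-Erausquin, Fradelizi and Maurey, 2004). This proves (B). ∎
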